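\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact joint distribution of priorities in the Barab\'asi queuing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For lists of more than two tasks, the known solution of the Barab\'asi queuing model gives the steady distribution of the number of priorities above a single threshold. We find the joint distribution of all the priorities, for every list length $L\ge2$ and every probability $0<p<1$ of priority selection. The solution covers the steady state and, through a generating function, the whole transient of a list that starts with freshly drawn independent priorities. Each priority is uniform below a hidden cap, and the distribution function of the caps is an explicit product. For the steady state we also show that avalanche ages have independent increments in the threshold, and that, as $L\to\infty$ at fixed $p$, the rescaled number of tasks above a threshold near $1-p$ converges to an explicit random piecewise linear function.
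\end{abstract}

\maketitle

\section{Introduction}

The time that people take to answer a letter or an e-mail is broadly distributed. Barab\'asi attributed this to the habit of dealing with urgent matters first, and introduced a queuing model to describe it~\cite{barabasi,vazquez06}.

In the Barab\'asi queuing model (BQM), a list has $L$ slots, each holding a task with a numerical priority. One task is executed per step. With probability $p$ it is the task of highest priority (a priority step), and with probability $1-p$ it is chosen uniformly (a random step). The vacant slot is then refilled with a task whose priority is drawn independently from a fixed distribution.

The removal of an extreme value is also the driving rule of invasion percolation~\cite{transient} and of the Bak--Sneppen model~\cite{BS,deboer}. In all these systems, selection correlates the values left behind, and a basic problem is to find their joint distribution.

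For the BQM this problem has been solved when $L=2$, where a single task survives each step. V\'azquez found the steady state~\cite{vazquez05}, and Gabrielli and Caldarelli treated the transient~\cite{transient}. For arbitrary $L$ and $p$, Anteneodo~\cite{anteneodo} obtained the steady distribution $P_n(x)$ of the number $N(x)$ of priorities above one threshold $x$, and hence the distribution of each order statistic separately. Later, Komj\'athy, Simon and V\'ag\'o proved ergodicity and computed the mean waiting time for all $L$~\cite{KSV}, and V\'azquez applied single-threshold chains to a variant with discrete priorities~\cite{vazquez26}. These results do not give the joint statistics at two different thresholds. To our knowledge, the distribution of the whole list was not known for any $L\ge3$.

Here we obtain it for all $L\ge2$ and $0<p<1$, both in the steady state and at all times for a list that starts with freshly drawn priorities. The solution of Ref.~\cite{anteneodo} corresponds to the steady state with all thresholds equal.

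Two of our tools are borrowed. The caps that we attach to the tasks are the analogue of the locking thresholds of Meester and Znamenski for the Bak--Sneppen model~\cite{MZ,GMN}, and are related to Marsili's run time statistics~\cite{marsili}. Splitting a path at a last exit time is a classical device of fluctuation theory~\cite{GP}. The closest precedent of our large $L$ result is due to Formentin and Swart~\cite{FS}. For a queue of unbounded length without random execution, they showed that the profile just above the critical priority is described by Groeneboom's process, which has independent increments~\cite{groeneboom}.

Section II defines the caps and gives their distribution. In Sec.~III we deduce a matrix product formula for the joint distribution of the priorities. Section IV treats avalanches at all thresholds simultaneously and derives the critical profile of long lists. Section V collects some closing remarks.

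\section{Exact treatment}

Throughout, $L\ge2$ and $0<p<1$. The initial priorities and all new ones are independent and uniform on $[0,1]$. Any other continuous distribution function $R$ is covered by the change $x\to R(x)$. We write $X_i$ for the priority in slot $i$, use $\langle\cdot\rangle$ for expectations, and set
\begin{equation}
K=L-1,\qquad a=\frac{pL}{1-p},\qquad M=L+a=\frac{L}{1-p}.
\end{equation}
Thus a step is a priority step with probability $a/M$, and is a random step at any given slot with probability $1/M$.

The central quantity is the \emph{cap} $V_i$ of slot $i$. It is the smallest value executed in a priority step since the present task entered that slot, with $V_i=1$ if there has been no such step. A priority step that executes the value $m$ replaces the caps of the other slots by $\min(V_i,m)$. A refilled slot receives cap $1$, and initially all caps equal $1$.

\begin{lemma}\label{lem:caps}
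At any time, given the caps, the priorities are independent and $X_i$ is uniform on $[0,V_i]$.
\end{lemma}

\begin{proof}
We prove this conditionally on the record of all step types, all executed slots, and the values executed in priority steps. This record determines the caps. The claim holds initially. A random step reveals nothing about the priorities. A priority step that executes the value $m$ in slot $l$ reveals that $X_l=m$ and that $X_i<m$ for $i\ne l$. The latter priorities therefore remain independent and become uniform on $[0,\min(V_i,m)]$. In both cases the refilled slot receives an independent value, uniform on $[0,1]$.
\end{proof}

With positive probability, $L$ consecutive steps are random and execute slots $1,\dots,L$ in order, which erases all memory (compare Ref.~\cite{KSV}). Hence the Markov chain of priorities and caps converges in total variation to a unique steady state, in which Lemma~\ref{lem:caps} still holds.

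To treat the transient and the steady state together, we observe the list after an independent random number $t_*$ of steps, with
\begin{equation}\label{clock}
\Pr(t_*=t)=(1-\zeta)\zeta^t\quad(t\ge0),\qquad \zeta=\frac{M}{M+\theta},\qquad\theta>0.
\end{equation}
The probability of an event at a fixed time $t$ is recovered by dividing by $1-\zeta$ and taking the coefficient of $\zeta^t$. As $\theta\to0$ the law at time $t_*$ tends to the steady law, so we let $\theta=0$ denote the steady state.

For $0<x\le1$ put $\gamma=1-\beta+\beta/x$, and for $0\le k\le K$ define
\begin{equation}\label{D}
D_k(x)=\int_0^1\beta^{k+\theta}(1-\beta)^{a-1}\gamma^{K-k}\,d\beta .
\end{equation}
Expanding the power of $\gamma$ shows that this is a polynomial in $1/x$:
\begin{equation}\label{Dpoly}
D_k(x)=B(L+\theta,a)\sum_{i=0}^{K-k}\binom{K-k}{i}\,x^{\,i+k-K}\prod_{l=0}^{i-1}\frac{a+l}{K+\theta-l},
\end{equation}
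where $B$ is the beta function. By convention $D_{-1}$ is the \emph{constant} $D_0(1)=B(\theta+1,a)$. The integral (\ref{D}) with $k=-1$, which converges for $\theta>0$, is denoted instead by $D_*(x)$. Finally, let
\begin{equation}\label{g}
g_k(x)=\frac{D_k(x)\,D_{k-2}(x)}{D_{k-1}(x)^2},\qquad 1\le k\le K.
\end{equation}

\begin{theorem}\label{thm:caps}
Let $L\ge2$, $0<p<1$ and $\theta\ge0$. For $1\le k\le K$ and $0<x_1\le\dots\le x_k<1$,
\begin{equation}\label{product}
F_k(x_1,\dots,x_k)\equiv\Pr(V_1\le x_1,\dots,V_k\le x_k)
=\Bigl(1-\frac kL\Bigr)\frac{a}{k+\theta}\prod_{i=1}^k g_i(x_i).
\end{equation}
Moreover, the probability that no priority exceeds $x$ is
\begin{equation}\label{Pi}
\Pi(x)=x\,D_0(1)/D_0(x).
\end{equation}
\end{theorem}

The caps are exchangeable, and at least one of them equals $1$, so that $F_L=0$. Therefore Eq.~(\ref{product}) determines their law. By Lemma~\ref{lem:caps} it also determines the law of the list, which is that of $(V_1U_1,\dots,V_LU_L)$ with the $U_i$ uniform on $[0,1]$, independent of each other and of the caps.

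To prove the theorem we first solve a first passage problem. Fix $0<x<1$ and $\theta>0$, and call a priority step an \emph{$x$-step} if the value it executes is at most $x$. Just after an $x$-step, $K$ slots hold priorities at most $x$ and the remaining slot is about to be refilled. Start from such a state and mark $k$ of the $K$ occupied slots, where $0\le k\le K$. Define
\begin{equation}\label{hdef}
h_k(x)=\sum_{u\ge0}\zeta^u\Pr(\text{the next $u$ steps include no $x$-step and execute no marked slot}).
\end{equation}

\begin{lemma}\label{lem:h}
The probabilities in Eq.~(\ref{hdef}) do not depend on the values below $x$ from which one starts, and
\begin{equation}\label{h}
h_0(x)=\frac{M+\theta}{\theta}\,\frac{D_0(x)}{xD_*(x)},\qquad
h_k(x)=\frac{M+\theta}{k+\theta}\,\frac{D_k(x)}{xD_{k-1}(x)}\quad(1\le k\le K).
\end{equation}
For the list started with independent uniform priorities, the probability that an $x$-step occurs by time $t_*$ is $B(\theta,a+1)/D_*(x)$.
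\end{lemma}

\begin{proof}
Regard the evolution as a sequence of trials. Out of a total weight $M+\theta$, a trial stops the process with weight $\theta$, is a priority step with weight $a$, and is a random step at each slot with weight $1$. Declare success at an $x$-step. Declare failure at a stop, or at a random step on a marked slot. A priority step can execute a marked slot only if it is an $x$-step. Hence $h_k$ is the mean number of trials up to and including the first success or failure.

Until then, the number $n$ of priorities above $x$ is a Markov chain whose transition, success and failure probabilities depend only on $n$. This proves the first assertion. Put $j=K-k$. Let $w_n$ and $\tilde w_n$ be the probabilities that success precedes failure when there are $n$ priorities above $x$, respectively just before and just after a refill. With $w_{-1}=1$, they obey the backward master equation
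\begin{align}
w_n&=x\tilde w_n+(1-x)\tilde w_{n+1}, &&0\le n\le j,\label{ME1}\\
(M+\theta)\,\tilde w_n&=(a+n)\,w_{n-1}+(j+1-n)\,w_n, &&0\le n\le j+1,\label{ME2}
\end{align}
where the last term is absent for $n=j+1$. The solution is unique, because the weights on the right of Eq.~(\ref{ME2}) add up to $M-k<M+\theta$. Consider
\[
I_n=\int_0^1\beta^{k+\theta-1}(1-\beta)^{a+n}\gamma^{j-n}d\beta,\qquad
\tilde I_n=\int_0^1\beta^{k+\theta-1}(1-\beta)^{a+n}\gamma^{j+1-n}d\beta .
\]
These satisfy Eq.~(\ref{ME1}), since $x\gamma+(1-x)(1-\beta)=1$. The function $\beta^{k+\theta}(1-\beta)^{a+n}\gamma^{j+1-n}$ vanishes at $\beta=0$ and $\beta=1$, and its derivative is
\[
\beta^{k+\theta-1}(1-\beta)^{a+n}\gamma^{j+1-n}
\Bigl[M+\theta-\frac{a+n}{1-\beta}-\frac{j+1-n}{\gamma}\Bigr].
\]
Integration shows that they also satisfy Eq.~(\ref{ME2}). Therefore $w_n=I_n/I_{-1}$.

Now $I_{-1}$ equals $D_{k-1}$ for $k\ge1$ and $D_*$ for $k=0$. Also $I_{-1}-I_0=D_k/x$, because $\gamma-(1-\beta)=\beta/x$. Every trial is a failure with probability $(k+\theta)/(M+\theta)$, whatever the state, so that $1-w_0=h_k\,(k+\theta)/(M+\theta)$. This gives Eq.~(\ref{h}).

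For the last assertion take $k=0$, and view one slot of the initial list as the one to be refilled. The required probability is
\[
\sum_{n=0}^K\binom Kn(1-x)^nx^{K-n}\,\frac{I_n}{D_*}
=\frac1{D_*}\int_0^1\beta^{\theta-1}(1-\beta)^a\,d\beta,
\]
again by $x\gamma+(1-x)(1-\beta)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
It suffices to treat $\theta>0$, since both sides of Eqs.~(\ref{product}) and (\ref{Pi}) are continuous at $\theta=0$. Put $x=x_k$. Let $E_s$ be the event that step $s$ is an $x$-step and that just after it $V_i\le x_i$ for all $i<k$. Set
\[
\Psi=(1-\zeta)\sum_{s\ge1}\zeta^s\Pr(E_s).
\]

Suppose that $V_i\le x_i$ for all $i\le k$ at time $t$. Then there is a last $x$-step $s\le t$, and none of the slots $1,\dots,k$ was executed in steps $s,\dots,t$. Priority steps after $s$ execute values above $x$, so the inequalities $V_i\le x_i$ already held just after step $s$. Thus, for exactly one $s\le t$:
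\begin{itemize}
\item[(i)] $E_s$ occurs, and step $s$ does not execute slot $k$;
\item[(ii)] steps $s+1,\dots,t$ include no $x$-step and execute none of the slots $1,\dots,k$.
\end{itemize}
Conversely, (i) and (ii) imply that $V_i\le x_i$ for all $i\le k$ at time $t$.

On $E_s$ the slot executed at step $s$ is one of $k,\dots,L$, and by symmetry these are equally likely. Hence (i) has probability $\Pr(E_s)(L-k)/(L-k+1)$. Event (i) is decided before the refill at step $s$, so the conditional probability of (ii) is the one in Eq.~(\ref{hdef}), with $u=t-s$. Summing over $s$ and $t$ with the weights (\ref{clock}) gives
\begin{equation}\label{split1}
F_k(x_1,\dots,x_k)=\frac{L-k}{L-k+1}\,\Psi\,h_k(x).
\end{equation}
For $k\ge2$, apply the same decomposition, at the same level $x$, to the slots $1,\dots,k-1$ alone. It gives
\begin{equation}\label{split2}
F_{k-1}(x_1,\dots,x_{k-1})=\Psi\,h_{k-1}(x).
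\end{equation}
The unknown $\Psi$ can now be eliminated, and Eq.~(\ref{h}) yields
\begin{equation}\label{rec}
F_k=\frac{L-k}{L-k+1}\;\frac{k-1+\theta}{k+\theta}\;g_k(x_k)\,F_{k-1}.
\end{equation}

For $k=1$, the event $E_s$ only says that step $s$ is an $x$-step, so $\Psi=\zeta p\,\Pi(x)$. Splitting at the last $x$-step shows that $\Psi h_0(x)$ is the probability of an $x$-step by time $t_*$. Since $\zeta p(M+\theta)=a$, Lemma~\ref{lem:h} gives
\[
\frac{a\,\Pi(x)D_0(x)}{\theta x}=B(\theta,a+1)=\frac a\theta\,B(\theta+1,a),
\]
which is Eq.~(\ref{Pi}). Equation (\ref{split1}) then reads $F_1=(1-1/L)\,a\,g_1/(1+\theta)$, and Eq.~(\ref{rec}) completes the proof.
\end{proof}

Distribution functions that factorize over the ordered arguments, as in Eq.~(\ref{product}), are those of the exchangeable shock models studied in Ref.~\cite{MSS}.

The two extreme values of $p$ provide checks. As $p\to0$ all the $F_k$ vanish, so the caps equal $1$ and the priorities are independent. As $p\to1$ at fixed $\zeta<1$, Eq.~(\ref{Dpoly}) gives
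\[
F_k\to\Bigl(1-\frac kL\Bigr)\,\zeta\,\Bigl(\frac{x_1}{1-\zeta+\zeta x_1}\Bigr)^{L}.
\]
This agrees with the extremal dynamics, in which the tasks that survive step $t$ share one cap, namely the $L$th smallest of the first $L+t-1$ priorities drawn.

\section{Joint distribution of priorities}

We now remove the caps and compute
\[
C_k(x_1,\dots,x_k)=\Pr(X_1\le x_1,\dots,X_k\le x_k),\qquad1\le k\le L.
\]
All the integrations involved can be done in closed form. The result is expressed through three lower triangular $L\times L$ matrices, with rows and columns numbered $0,\dots,K$, whose entries vanish except for
\begin{align}
A(x)_{ni}&=D_{i-1}(x)/D_{n-1}(x), &&0\le i\le n,\nonumber\\
S(y)_{00}=1,\qquad S(y)_{ni}&=\binom{L-i}{n-i}y^{n-i}, &&1\le i\le n,\\
(\Lambda_m)_{nn}&=1-n/m.\nonumber
\end{align}
The inverse of $A$ is bidiagonal, with $1$ on the diagonal and $-D_{n-2}/D_{n-1}$ in position $(n,n-1)$. Put
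\begin{equation}
Q(x',x)=A(x')\,S(1/x-1/x')\,A(x)^{-1}.
\end{equation}
Let $\mathbf e$ be the column vector $(1,0,\dots,0)^{T}$, and let $\mathbf u$ be the row vector with entries
\begin{equation}\label{u}
u_0=1,\qquad u_n=\frac{a}{n+\theta}\binom kn\Big/\binom Ln\quad(1\le n\le K).
\end{equation}

\begin{theorem}\label{thm:joint}
Let $L\ge2$, $0<p<1$ and $\theta\ge0$. For $1\le k\le L$ and $0<x_1\le\dots\le x_k\le1$,
\begin{equation}\label{matrix}
C_k=x_1\cdots x_k\;\mathbf u\,Q(1,x_k)\Lambda_k\,Q(x_k,x_{k-1})\Lambda_{k-1}\cdots Q(x_2,x_1)\Lambda_1\,\mathbf e .
\end{equation}
In particular, $C_k$ is a rational function of the ordered thresholds, of $p$ and of $\zeta$.
\end{theorem}

\begin{proof}
By continuity we may assume $x_1<\dots<x_k<x_{k+1}\equiv1$. Lemma~\ref{lem:caps} gives
\[
C_k=\Bigl\langle\prod_{i=1}^k\min(1,x_i/V_i)\Bigr\rangle
=x_1\cdots x_k\Bigl\langle\prod_{i=1}^k\Bigl(1+\int_{x_i}^1\mathbf 1_{\{V_i\le v\}}\frac{dv}{v^2}\Bigr)\Bigr\rangle .
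\]
Expand the product. In the terms with $n$ integrals, order the variables as $v_1<\dots<v_n$. Let $m(v)$ be the number of thresholds $x_i$ below $v$. The variables can be assigned to distinct slots, each with a threshold below its variable, in $\prod_{l=1}^n(m(v_l)-l+1)_+$ ways. By Theorem~\ref{thm:caps} and $F_L=0$,
\begin{equation}\label{CY}
\frac{C_k}{x_1\cdots x_k}=1+\sum_{n=1}^K\Bigl(1-\frac nL\Bigr)\frac{a}{n+\theta}\,Y_n(1),
\end{equation}
where $Y_0=1$ and
\[
Y_n(v)=\int_{x_1}^v(m(v')-n+1)_+\;g_n(v')\,Y_{n-1}(v')\,\frac{dv'}{v'^2}.
\]

Define a vector $W(v)$ as follows. It starts from $\mathbf e$ at $x_1$, is multiplied by $\Lambda_m$ at each $x_m$, and between thresholds obeys
\begin{equation}\label{W}
W_0=1,\qquad \frac{dW_n}{dv}=(L-n)\,\frac{g_n(v)}{v^2}\,W_{n-1}\quad(1\le n\le K).
\end{equation}
Then, on $(x_m,x_{m+1})$,
\[
Y_n=\binom mn\,W_n\Big/\binom Kn .
\]
Indeed, the right-hand side has the same initial value and satisfies the same differential equation as $Y_n$. It is also continuous at $x_m$, because $\binom mn(1-n/m)=\binom{m-1}n$. Since $\binom Kn=(1-n/L)\binom Ln$, the right-hand side of Eq.~(\ref{CY}) equals $\mathbf u\,W(1)$.

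It remains to show that $Q$ is the propagator of Eq.~(\ref{W}). Let a dot denote the derivative with respect to $1/v$. Equation (\ref{D}) gives $\dot D_n=b_nD_{n+1}$, with $b_n=K-n$ for $0\le n<K$. This also holds for the constant $D_{-1}$ if we set $b_{-1}=0$. Equation (\ref{W}) becomes $\dot W_n=-b_{n-1}g_nW_{n-1}$. Put $Z=A^{-1}W$, that is, $Z_0=1$ and
\begin{equation}\label{Z}
D_{n-1}Z_n=D_{n-1}W_n-D_{n-2}W_{n-1}\qquad(1\le n\le K).
\end{equation}
From Eq.~(\ref{g}),
\[
\frac{d(D_{n-1}W_n)}{d(1/v)}=b_{n-1}D_nZ_n\qquad(0\le n\le K).
\]
Differentiating Eq.~(\ref{Z}) and using this identity for $n$ and $n-1$, we find $\dot Z_n=-b_{n-2}Z_{n-1}$. Hence $Z_0$ and $Z_1$ are constant between thresholds, while $\dot Z_n=-(L-n+1)Z_{n-1}$ for $n\ge2$. This system has constant coefficients, and its solution is $Z(x')=S(1/x-1/x')Z(x)$. Therefore $W(x')=Q(x',x)W(x)$, which proves Eq.~(\ref{matrix}). Rationality follows from Eq.~(\ref{Dpoly}), as the beta function cancels in $A$.
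\end{proof}

Setting all thresholds equal recovers the quantity studied in Ref.~\cite{anteneodo}, now at all times:
\[
P_n(x)=\binom Ln\sum_{i=0}^n(-1)^i\binom ni\,C_{L-n+i}(x,\dots,x),\qquad C_0=1.
\]

In the steady state it is customary to consider the $K$ old tasks, by conditioning on slot $L$ being the one just refilled. By symmetry, this removes the factor $1-k/L$ from Eq.~(\ref{product}). The proof of Lemma~\ref{lem:caps} allows this conditioning. Thus Eq.~(\ref{matrix}) holds for $k\le K$ old tasks with $\binom Ln$ replaced by $\binom Kn$ in Eq.~(\ref{u}).

For $L=2$ one obtains V\'azquez's distribution function $(1+p)x/(1-p+2px)$~\cite{vazquez05}. For $L=3$, the two old priorities satisfy, for $x\le y$,
\begin{equation}
\Pr(X_1\le x,\,X_2\le y)=\frac xy\,O_1(y)+\frac{a\,x\,[1+(a+1)y]}{2(2+ay)}\,\bigl[O_1(y)-O_1(x)\bigr].
\end{equation}
Here $O_1(x)=(a+1)(a+2)x^2/[2+2ax+a(a+1)x^2]$ is the distribution function of the larger of the two, known from Ref.~\cite{anteneodo}.

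\section{Avalanches}

From now on the list is in the steady state, and has been running since the infinite past. We write $P_0(x)$ for the steady value of $\Pi(x)$. Let $T(x)$ be the number of steps made after the most recent $x$-step. It is almost surely finite and is nonincreasing in $x$. We call it the age of the avalanche in progress at threshold $x$. Thus our avalanches end at $x$-steps, whereas those of Ref.~\cite{anteneodo} end whenever $N(x)=0$. The splitting used in Sec.~II gives the joint law of the ages at all thresholds.

\begin{theorem}\label{thm:ages}
Let $L\ge2$ and $0<p<1$. In the steady state, for $0<x_1<\dots<x_r<1$, the variables
\[
T(x_1)-T(x_2),\ \dots,\ T(x_{r-1})-T(x_r),\ T(x_r)
\]
are independent. For $\zeta=M/(M+\theta)$ with $\theta>0$, and $h_0$ given by Eq.~(\ref{h}),
\begin{equation}\label{ageGF}
\bigl\langle\zeta^{T(x)}\bigr\rangle=p\,P_0(x)\,h_0(x).
\end{equation}
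\end{theorem}

\begin{proof}
Observe the list at time $0$ and fix $x$. Let $\mathcal E$ be a condition on finitely many differences $T(y)-T(x)$ with $y<x$, and let $\mathcal E'$ be a condition on finitely many $T(y)$ with $y>x$. A $y$-step with $y<x$ is an $x$-step, and an $x$-step is a $y$-step for every $y>x$. Hence $\{T(x)=u,\ \mathcal E,\ \mathcal E'\}$ is the intersection of two events:
\begin{itemize}
\item[(i)] step $-u$ is an $x$-step, and just after it the ages at thresholds below $x$ satisfy $\mathcal E$;
\item[(ii)] the following $u$ steps include no $x$-step, and the ages that they produce at thresholds above $x$ satisfy $\mathcal E'$.
\end{itemize}
By stationarity, the probability of (i) does not depend on $u$. The set of priorities above $x$ evolves autonomously, and together with the step types it decides which steps are $y$-steps for every $y\ge x$. After an $x$-step, and before the refill, this set is empty. So the conditional probability of (ii) given (i) does not depend on $\mathcal E$. The probability therefore factorizes, and the differences below $x$ are independent of $(T(y))_{y\ge x}$. Taking $x=x_2,\dots,x_r$ in turn proves the first claim.

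Without the conditions $\mathcal E$ and $\mathcal E'$, event (i) has probability $pP_0(x)$. Summing over $u$ with weight $\zeta^u$ gives Eq.~(\ref{ageGF}).
\end{proof}

We now turn to long lists. The critical threshold is $q\equiv1-p$~\cite{anteneodo}, and we examine a window of width $L^{-1/2}$ around it,
\begin{equation}
x_L(z)=q\bigl(1+z\sqrt{p/L}\bigr),\qquad z\in\mathbb R.
\end{equation}
The limit is expressed through the functions
\begin{equation}
\Phi_\lambda(z)=\frac1{\Gamma(\lambda+1)}\int_0^\infty s^\lambda e^{-zs-s^2/2}ds,\qquad
G_\lambda(z)=\frac{\Phi_\lambda(z)}{\Phi_{\lambda-1}(z)\,\Phi_0(z)}.
\end{equation}
The first is defined for $\lambda>-1$ and extended by its limit $\Phi_{-1}=1$. The second is then continuous in $\lambda\ge0$, with $G_0=1$.

\begin{theorem}\label{thm:limit}
There is a nonincreasing process $\mathcal T(z)\ge0$, $z\in\mathbb R$, with independent increments in the sense of Theorem~\ref{thm:ages}, such that $\langle e^{-\lambda\mathcal T(z)}\rangle=G_\lambda(z)$ for $\lambda\ge0$. It is a step function, and its jump positions form a Poisson process of intensity $\Phi_1(z)/\Phi_0(z)$. In the steady state, for fixed $0<p<1$ and $L\to\infty$, each of the limits
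\begin{equation}\label{limits}
\frac{T(x_L(z))}{M}\to\mathcal T(z),\qquad
\frac{N(x_L(z))}{\sqrt{pL}}\to\int_z^\infty\bigl(1-e^{-\mathcal T(y)}\bigr)\,dy
\end{equation}
holds in the sense of finite-dimensional distributions in $z$.
\end{theorem}

\begin{proof}
\emph{The integrals.} Put $\epsilon=q/\sqrt{pL}$. For fixed $k$, $\theta$ and $z$ with $k+\theta>-1$, we claim that at $x=x_L(z)$
\begin{equation}\label{asym}
\int_0^1\beta^{k+\theta}(1-\beta)^{a-1}\gamma^{K-k}d\beta\ \sim\ \epsilon^{k+\theta+1}\,\Gamma(k+\theta+1)\,\Phi_{k+\theta}(z).
\end{equation}
Set $\beta=\epsilon s$ and $\eta=1/x-1$. Then $L\eta-a=-z/\epsilon+O(1)$ and $(a+L\eta^2)\epsilon^2\to1$. It follows that
\[
f_L(s)=(a-1)\ln(1-\epsilon s)+(K-k)\ln(1+\eta\epsilon s)\to-zs-s^2/2
\]
uniformly on bounded intervals. Choose $s_0>0$ at which the limit is below $-s_0$. For large $L$ the function $f_L$ is concave and vanishes at $0$, so $f_L(s)\le-s$ for $s_0\le s<1/\epsilon$. Dominated convergence gives Eq.~(\ref{asym}). At $\theta=0$ we have $D_0(1)=1/a$, so Eq.~(\ref{Pi}) yields
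\begin{equation}\label{P0asym}
a\,P_0(x_L(z))\sim\sqrt{pL}\,/\,\Phi_0(z).
\end{equation}

\emph{The ages.} Take $\theta=\lambda>0$ in Eq.~(\ref{ageGF}). By Eqs.~(\ref{h}) and (\ref{asym}),
\[
h_0(x_L(z))\sim\frac{M}{\sqrt{pL}}\,\frac{\Phi_\lambda(z)}{\Phi_{\lambda-1}(z)}.
\]
Since $pM=a$, we get $\langle\zeta^{T}\rangle\to G_\lambda(z)$. Also, $\zeta^T-e^{-\lambda T/M}\to0$ uniformly in $T\ge0$. As $G_\lambda\to1$ for $\lambda\to0$, the variable $T(x_L(z))/M$ converges in law to a finite limit. By Theorem~\ref{thm:ages}, the Laplace transforms of the increments are ratios of such transforms, so the increments converge too, and they remain independent. This defines $\mathcal T$ and proves the first limit in Eq.~(\ref{limits}). The process is continuous in probability, because $G_\lambda$ is continuous in $z$, and we take its monotone right-continuous version.

\emph{The jumps.} The number $\lambda\Phi_\lambda/\Phi_{\lambda-1}$ is the mean of the density proportional to $s^{\lambda-1}e^{-zs-s^2/2}$. For large $\lambda$, the logarithm of this density has second derivative at most $-1$ and is maximal at $\sqrt\lambda+O(1)$. So the mean is $\sqrt\lambda+O(1)$, and for $z<z'$
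\[
\Pr\bigl(\mathcal T(z)=\mathcal T(z')\bigr)=\lim_{\lambda\to\infty}\frac{G_\lambda(z)}{G_\lambda(z')}=\frac{\Phi_0(z')}{\Phi_0(z)}.
\]
Divide $[z,z']$ into $2^n$ equal parts, and count those on which $\mathcal T$ changes. The count is nondecreasing in $n$. It is a sum of independent indicators, whose means are uniformly small and have a sum tending to $\ln[\Phi_0(z)/\Phi_0(z')]$. It therefore converges almost surely to a Poisson variable with this mean. Thus $\mathcal T$ is a step function. The counts in disjoint intervals are independent, and the intensity is $-\Phi_0'/\Phi_0=\Phi_1/\Phi_0$.

\emph{The caps.} Let $H_L(z)$ be the fraction of caps that are at most $x_L(z)$. For $z_1\le\dots\le z_k$, exchangeability gives $\langle\prod_iH_L(z_i)\rangle=F_k+O(1/L)$, with $F_k$ evaluated at the points $x_L(z_i)$. Equations (\ref{product}) and (\ref{asym}), with $\theta=0$, then give
\[
\Bigl\langle\prod_{i=1}^kH_L(z_i)\Bigr\rangle\to\prod_{i=1}^k\frac{\Phi_i(z_i)\,\Phi_{i-2}(z_i)}{\Phi_{i-1}(z_i)^2}
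=G_k(z_k)\prod_{i=1}^{k-1}\frac{G_i(z_i)}{G_i(z_{i+1})}.
\]
The last expression equals $\langle\prod_ie^{-\mathcal T(z_i)}\rangle$, because
\[
\sum_{i=1}^k\mathcal T(z_i)=k\,\mathcal T(z_k)+\sum_{i=1}^{k-1}i\,\bigl[\mathcal T(z_i)-\mathcal T(z_{i+1})\bigr]
\]
is a sum of independent terms. All mixed moments converge and the variables lie in $[0,1]$. Hence $H_L\to e^{-\mathcal T}$ in finite-dimensional distributions.

\emph{The priorities.} In the steady state the mean change of $N(x)$ in one step vanishes, that is, $1-x=p(1-P_0)+q\langle N\rangle/L$. With Eq.~(\ref{P0asym}) and the identity $\Phi_1+z\Phi_0=1$, this gives
\begin{equation}\label{mean}
\frac{\langle N(x_L(z))\rangle}{\sqrt{pL}}\to\mu(z)\equiv\frac1{\Phi_0(z)}-z=\frac{\Phi_1(z)}{\Phi_0(z)}.
\end{equation}
Note that $\mu(z)\to0$ as $z\to\infty$, and that $\mu'=G_1-1$. By Lemma~\ref{lem:caps}, given the caps, $N(x)$ is a sum of independent indicators with mean $\bar N(x)=\sum_i(1-x/V_i)_+$. Hence $\langle(N-\bar N)^2\rangle\le\langle N\rangle=O(\sqrt L)$, and we may replace $N$ by $\bar N$ in Eq.~(\ref{limits}). From $(1-x/V)_+=x\int_x^1\mathbf 1_{\{V>v\}}\,dv/v^2$ we obtain
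\[
\frac{\bar N(x_L(z))}{\sqrt{pL}}=\int_z^\infty\frac{q\,x_L(z)}{x_L(y)^2}\,\bigl(1-H_L(y)\bigr)\,dy .
\]
Split the integral at a fixed $z_+>z$. On $[z,z_+]$ the prefactor tends uniformly to $1$. Since $H_L$ is monotone and bounded by $1$, Riemann sums approximate its integral uniformly in $L$ and in the realization. So this part converges in law to $\int_z^{z_+}(1-e^{-\mathcal T(y)})\,dy$, jointly for finitely many $z$. The remaining part is nonnegative and at most $\bar N(x_L(z_+))/\sqrt{pL}$, whose mean tends to $\mu(z_+)$. The corresponding tail of the limiting integral has mean $\int_{z_+}^\infty(1-G_1)\,dy=\mu(z_+)$. Letting $z_+\to\infty$ proves the second limit in Eq.~(\ref{limits}).
\end{proof}

The limiting profile of $N$ is a random convex polygonal line, whose law does not depend on $p$. The absolute value of its slope, $1-e^{-\mathcal T(z)}$, is the limiting density of priorities in units of $L/(1-p)$. This density is therefore a random staircase, and it is not self-averaging. For instance, $G_1(0)=2/\pi$ and $G_2(0)=1/2$, so at the critical threshold it has mean $1-2/\pi$ and variance $1/2-4/\pi^2$.

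In the queue of Ref.~\cite{FS}, the limiting density is proportional to the avalanche age and diverges at the critical priority. Here random execution makes it saturate, and the profile extends to both sides of the threshold.

\section{Final comments}

For every $L\ge2$ and $0<p<1$, we have determined the distribution of the entire list of the BQM. It is a product when written in terms of the caps, and a finite matrix product when written in terms of the priorities. In the steady state, the same last exit argument gives the joint law of the avalanche ages, and together these results yield the critical profile of long lists.

The transient formulas assume that the initial priorities are independent and distributed like the new ones. The limit theorem is restricted to the steady state at fixed $p$, and we have not studied the regime in which $p\to1$ as $L$ grows. The elimination of $\Psi$ between Eqs.~(\ref{split1}) and (\ref{split2}) rests only on the symmetry among slots and on the autonomy of the priorities above a threshold. The random neighbor Bak--Sneppen model~\cite{deboer} has both properties, and is a natural next case for the method.

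\end{document}
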